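# A Polar Multistart Algorithm for Concave Minimization and Its Worst-Case Performance as a Heuristic Tool

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what accuracy the simplicial heuristics of Kuno and Shiguro guarantee after $K$ linear programs when the curvature of the objective function is unrestricted. The problem has $p$ nonlinear variables, and the function is assumed to be concave on the initial simplex dilated by two. Errors are measured in units of the largest error $\gamma$ of its linearization at the centroid on that larger simplex. Multistart from random points can have an expected error of order $K^{-1/p}$, and so can multistart from random linear objectives. We show that the two are complementary: $K_1$ points from the simplex and $K_2$ objectives from its polar give an expected error of at most $11\gamma(K_1K_2)^{-1/p}$. This is optimal among nonadaptive multistart algorithms up to an absolute constant. For $p\ge3$, it is also a better worst-case rate than that of their truncated branch-and-bound algorithm, whose incumbent can have an error of order $K^{-1/(p-1)}$.

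**Key words:** Global optimization, concave minimization, multistart algorithm, simplicial algorithm, Mahler volume.

## 1 Introduction

Concave minimization has been studied for six decades, beginning with Tuy [19], and is NP-hard even when only one variable enters the objective function nonlinearly [14]. Exact algorithms are therefore often stopped early or replaced by heuristics. Kuno and Shiguro [8] designed two algorithms for such use. Both linearize the objective function at a point of a simplex $\Delta\subset\mathbb R^p$, minimize the linearization over the unchanged feasible set, and improve the resulting vertex by local search. In `simplicial_ms` the points are random, while in `simplicial_bb` they are centroids produced by branch-and-bound. On quadratic test problems the two returned almost identical values. An older multistart method [15] dispenses with the point and draws the linear objective itself at random.

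These look like interchangeable ways of producing starting vertices. In this paper we ask whether they are, and find that the product of the success probabilities of a random point and of a random objective obeys a lower bound valid for every instance. When one probability is small, the other must be correspondingly large. For functions concave on $2\Delta$, with linearization error $\gamma$ there, we prove the following.

1. After one start from the centroid, $K_1$ random points and $K_2$ random objectives give an expected error of at most $11\gamma(K_1K_2)^{-1/p}$. The costs of the two samples add, but their effects multiply.
2. No nonadaptive choice of points and objectives, followed by the local search of [8], improves this by more than an absolute constant. In particular, $K$ starts of one kind cannot guarantee an error of order smaller than $\gamma K^{-1/p}$, whereas an even mixture guarantees order $\gamma K^{-2/p}$.
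3. For each fixed $\Delta$ with $p\ge2$, the incumbent of `simplicial_bb` can have an error of order $\gamma K^{-1/(p-1)}$ after $K$ iterations.

A count of order $\epsilon^{-p/2}$ for accuracy $\epsilon$ is familiar for quadratic functions [20]. For general functions it is attained by the sandwich algorithm when $p=1$ [18], by the polyhedral approximations of Dudley [4] and of Bronshtein and Ivanov [3], and by cutting-plane methods, as in the recent analysis of Pirani [16]. These methods adapt to the function. The constructions of [3, 4] need a nearest-point computation for each piece, and the method of [16] solves a global optimization subproblem at each iteration. Our algorithm needs at most one gradient per linear program, and all its linear programs can be solved in parallel.

The work closest to our proof is that of Arya, da Fonseca and Mount [1] on polytope approximation. They use the Mahler volume to show that a patch on a convex body and an associated patch on a surrounding sphere cannot both be small, and they sample both surfaces. We borrow this idea. In our setting, the second sample needs no computation on the function, because a linear program requires only the slope of a supporting hyperplane. The polarity is also exact, which lets us determine the asymptotically best constant in our tail bound.

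Section 2 fixes the notation and recalls the algorithms of [8]. Section 3 proves the inequality between the two success probabilities. Section 4 describes the algorithm and bounds its error, including a relative-error version for nondecreasing costs. Section 5 constructs worst-case instances, and Section 6 concludes the paper.

## 2 Simplicial algorithms as heuristic tools

Let $D\subset\mathbb R^p\times\mathbb R^n$ be a nonempty polytope. As in the experiments of [8], we separate the nonlinear variables from the linear ones:

$$
\left|\begin{array}{ll}\text{minimize}& f(x)+dy\\ \text{subject to}&(x,y)\in D.\end{array}\right.\tag{1}
$$

Let $(x^*,y^*)$ be an optimal solution and $z^*$ its value. The *error* of a feasible solution is its value minus $z^*$.

Let $\Delta=\operatorname{conv}\{v_1,\dots,v_{p+1}\}$ be a $p$-simplex containing the projection of $D$ onto $\mathbb R^p$, and place the origin at its centroid. Except in Section 4.2, we assume that $f$ is finite and concave on $2\Delta$. We write $\varphi=-f$. The symbol $\nabla\varphi(u)$ denotes the gradient, or any subgradient where there is no gradient. Define

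$$
e(x,u)=\varphi(x)-\varphi(u)-\nabla\varphi(u)(x-u),\qquad c^0=\nabla\varphi(0),\qquad \gamma=\max_i e(2v_i,0).
$$

By convexity, $e\ge0$, and $e(x,0)\le\gamma$ on $2\Delta$. We assume $\gamma>0$, since otherwise (1) is a linear program.

For a slope $c\in\mathbb R^p$, consider

$$
\mathrm L(c)\ \left|\begin{array}{ll}\text{minimize}& dy-cx\\ \text{subject to}&(x,y)\in D.\end{array}\right.
$$

A *start from the slope $c$* computes an optimal vertex of $\mathrm L(c)$ and passes it to the function `local_search` of [8]. A *start from the point $u$* is a start from the slope $\nabla\varphi(u)$.

The function `local_search` performs simplex pivots on columns whose reduced costs are negative for the current gradient. We need only two of its properties. It never increases the objective value, and it does not leave a vertex $(x,y)$ that is optimal for $\mathrm L(\nabla\varphi(x))$.

The algorithm `simplicial_ms` makes $K$ starts from random points of $\Delta$. The algorithm `simplicial_bb` keeps a list of simplices, initially $\{\Delta\}$. For each new simplex $\Delta'$, it makes a start from the centroid $u$ and obtains a lower bound, which in our notation is

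$$
w_R(\Delta')=\min_{(x,y)\in D}\{f(x)+dy+e(x,u)\}-\max_{x\in\Delta'}e(x,u).\tag{2}
$$

Each iteration replaces a simplex of least $w_R$ by two children, obtained by dividing a longest edge at a fixed ratio $\alpha\in(0,1/2]$. Both algorithms return the best vertex found.

For a closed convex set $S$ containing the origin, let $S^\circ=\{c\mid cx\le1\ \forall x\in S\}$ be its polar and $\|\cdot\|_S$ its gauge. If $a_ix\le1$ is the facet of $\Delta$ opposite to $v_i$, then $\Delta^\circ=\operatorname{conv}\{a_1,\dots,a_{p+1}\}$. This is again a simplex with centroid $0$.

## 3 Good slopes and good points

### 3.1 A polarity

Let $\Omega$ be a closed convex set on which $\varphi$ is finite and convex, and whose interior contains the projection of $D$. Fix $\epsilon>0$ and consider the $\epsilon$-subdifferential

$$
T=\{c\mid \varphi(x)\ge\varphi(x^*)+c(x-x^*)-\epsilon\ \ \forall x\in\Omega\}.
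$$

Let $c^*=\nabla\varphi(x^*)$ and $A=T-c^*$. The set $A$ is closed and convex, and contains $0$.

**Lemma 3.1.** *A start from a slope $c\in T$ has error at most $\epsilon$. So does a start from a point $u$ with $e(x^*,u)\le\epsilon$.*

*Proof.* If $c\in T$ and $(x,y)$ solves $\mathrm L(c)$, then

$$
dy-\varphi(x)\le(dy-cx)+cx^*-\varphi(x^*)+\epsilon\le dy^*-\varphi(x^*)+\epsilon .
$$

The subgradient inequality at $u$ can be written as

$$
\varphi(x)\ge\varphi(x^*)+\nabla\varphi(u)(x-x^*)-e(x^*,u),\qquad x\in\Omega.\tag{3}
$$

Hence $e(x^*,u)\le\epsilon$ implies $\nabla\varphi(u)\in T$. $\square$

The next lemma shows that a small set of good slopes forces a large set of good points.

**Lemma 3.2.** *We have $A\supset\epsilon(\Omega-x^*)^\circ$ and $x^*+\epsilon A^\circ\subset\Omega$. Every interior point $u$ of $x^*+\epsilon A^\circ$ satisfies $e(x^*,u)\le\epsilon$.*

*Proof.* On $\Omega$ we have

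$$
\varphi(x)\ge\varphi(x^*)+c^*(x-x^*).\tag{4}
$$

Therefore $c^*+a\in T$ whenever $a(x-x^*)\le\epsilon$ on $\Omega$. This is the first inclusion, and the second follows by taking polars.

Let $c=\nabla\varphi(u)$ and $b=e(x^*,u)$, and suppose that $b>\epsilon$. Adding (3) and (4) with weights $\epsilon/b$ and $1-\epsilon/b$, we see that $(\epsilon/b)(c-c^*)\in A$. Since $u-x^*$ is interior to $\epsilon A^\circ$, it follows that $(c-c^*)(u-x^*)<b$. However, (4) at $x=u$ gives

$$
b=\varphi(x^*)-\varphi(u)+c(u-x^*)\le(c-c^*)(u-x^*),
$$

a contradiction. $\square$

### 3.2 The product of the success probabilities

Define the normalized Mahler constant

$$
\kappa_p=\inf_S\left(\frac{\operatorname{vol}S\,\operatorname{vol}S^\circ}{\operatorname{vol}\Delta\,\operatorname{vol}\Delta^\circ}\right)^{1/p},
$$

where $S$ ranges over the convex bodies in $\mathbb R^p$ with $0$ in their interior.

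By the theorem of Bourgain and Milman [2], $\kappa_p$ is bounded away from zero. For an explicit bound we use two published inequalities. Kuperberg [9] proved $\operatorname{vol}B\operatorname{vol}B^\circ\ge\pi^p/p!$ for every convex body $B=-B$. Rogers and Shephard [17] proved $\operatorname{vol}(S-S)\le\binom{2p}{p}\operatorname{vol}S$ for every convex body $S$. Together they give

$$
\operatorname{vol}S\,\operatorname{vol}(S-S)^\circ\ge(\pi/4)^p/p!.\tag{5}
$$

If $0\in S$, then $(S-S)^\circ\subset S^\circ$. Moreover,

$$
\operatorname{vol}\Delta\operatorname{vol}\Delta^\circ=\frac{(p+1)^{p+1}}{(p!)^2}=\frac1{p!}\prod_{k=1}^p\Big(1+\frac1k\Big)^{k+1}\le\frac{4^p}{p!}.
$$

Hence $\pi/16\le\kappa_p\le1$.

Mahler's conjecture, which he proved in the plane [10], states that $\kappa_p=1$. Klartag [7] showed that it follows if simplices maximize the isotropic constant, and a proof of the latter statement has recently been announced [13]. We do not rely on it.

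**Proposition 3.3.** *Suppose $e(x^*,0)>\epsilon$. Let $\rho_1$ be the probability that a start from a uniform point of $2\Delta$ has error at most $\epsilon$. Let $\rho_2$ be the same probability for a uniform slope of $c^0+\gamma\Delta^\circ$. Then*

$$
\rho_1\rho_2\ge\left(\frac{\kappa_p\,\epsilon}{2\gamma}\right)^p .
$$

*Proof.* Take $\Omega=2\Delta$. For $c\in T$ and $v\in\Delta$, we have $x^*+v\in2\Delta$, and so

$$
(c-c^0)v\le e(x^*+v,0)-e(x^*,0)+\epsilon<\gamma .
$$

Thus $T\subset c^0+\gamma\Delta^\circ$. Together with Lemma 3.2, this shows that $A$ is a convex body with $0$ in its interior. Lemmas 3.1 and 3.2 now give

$$
\rho_1\ge\frac{\epsilon^p\operatorname{vol}A^\circ}{2^p\operatorname{vol}\Delta},\qquad
\rho_2\ge\frac{\operatorname{vol}A}{\gamma^p\operatorname{vol}\Delta^\circ}.
$$

The assertion follows on multiplying. $\square$

## 4 The algorithm and its error

Given positive integers $K_1$ and $K_2$, the algorithm is as follows. All draws are independent.

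```
algorithm polar_ms
begin
    compute c⁰ and γ, and make a start from the slope c⁰;
    for k = 1, ..., K₁ do begin
        draw λ uniformly from {λ ≥ 0 | λ₁ + ... + λ_{p+1} = 1};
        make a start from the point 2 Σ λᵢ vᵢ
    end;
    for k = 1, ..., K₂ do begin
        draw λ uniformly from {λ ≥ 0 | λ₁ + ... + λ_{p+1} = 1};
        make a start from the slope c⁰ + γ Σ λᵢ aᵢ
    end;
    output the best vertex found
end;
```

Every linear program has the feasible set $D$. Hence, as in [8], any network or other special structure of $D$ remains available.

### 4.1 Absolute error

**Theorem 4.1.** *Let $f$ be concave on $2\Delta$, and let $E$ be the error of the output of* `polar_ms`. *For every $\epsilon>0$,*

$$
\Pr[E>\epsilon]\le\exp\left(-2\sqrt{K_1K_2}\,\Big(\frac{\kappa_p\,\epsilon}{2\gamma}\Big)^{p/2}\right).\tag{6}
$$

*Consequently,*

$$
\mathbb E[E]\le\frac{2\gamma}{\kappa_p}(K_1K_2)^{-1/p}\le11\,\gamma\,(K_1K_2)^{-1/p}.
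$$

*Proof.* If $e(x^*,0)\le\epsilon$, the first start has error at most $\epsilon$ by Lemma 3.1. Otherwise,

$$
\Pr[E>\epsilon]\le(1-\rho_1)^{K_1}(1-\rho_2)^{K_2}\le\exp(-K_1\rho_1-K_2\rho_2)\le\exp\big(-2\sqrt{K_1K_2\rho_1\rho_2}\big),
$$

and Proposition 3.3 gives (6).

The integral of the right-hand side of (6) over $\epsilon>0$ is

$$
\frac{2\gamma}{\kappa_p}(4K_1K_2)^{-1/p}\,\Gamma(1+2/p).
$$

Since $\Gamma\le1$ on $[1,2]$ and $\Gamma(3)=2$, we have $4^{-1/p}\Gamma(1+2/p)\le1$. Finally, $2/\kappa_p\le32/\pi<11$. $\square$

**Corollary 4.2.** *If every nonoptimal vertex of $D$ has error greater than $\epsilon$, and $K_1=K_2\ge(11\gamma/\epsilon)^{p/2}$, then* `polar_ms` *returns a globally optimal solution with probability at least $1-\exp(-2)$.*

With $\kappa_p$ replaced by $\pi/16$, the right-hand side of (6) is known before sampling begins. It therefore provides a lower confidence bound on $z^*$.

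Suppose now that $f$ is continuously differentiable and concave only near $\Delta$, as in [8], and that a bound $M$ on $e$ over $\Delta\times\Delta$ is known. We may then replace $\varphi$ by

$$
\hat\varphi(x)=\varphi(0)+c^0x+s\,e(x/s,0)+M(s-1),\qquad s=\max\{1,\|x\|_\Delta\}.
$$

The right-hand side is jointly convex in $(x,s)$, and its derivative in $s$ is $M-e(0,x/s)\ge0$. Hence $\hat\varphi$ is its minimum over $s\ge\max\{1,\|x\|_\Delta\}$, and is convex. It agrees with $\varphi$ on $\Delta$, and Theorem 4.1 applies with $\gamma\le3M$.

### 4.2 Relative error for nondecreasing costs

Costs with economies of scale are usually defined only on the nonnegative orthant. For these, the approximation schemes of Mittal and Schulz [12] and of Goyal and Ravi [5] solve one subproblem for each point of a grid. Their schemes cover functions that are not concave, but for (1) their grids grow at least like $\epsilon^{-p}$. For concave costs, the same polarity halves this exponent.

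Let $J$ be a positive integer and $\mathcal B=\{1,2,4,\dots,2^{J-1}\}^p$. A *round* consists of two independent starts, each with its own uniformly drawn $b\in\mathcal B$. The first is from a uniform point of the box $[0,4b]$. The second is from a uniform slope of the simplex $\Sigma_b=\{c\le0\mid -cb\le4f(b)\}$.

**Theorem 4.3.** *Let $f\not\equiv0$ be concave, nondecreasing and nonnegative on $\mathbb R^p_+$. Suppose that $x\in[1,2^J]^p$ and $dy\ge0$ on $D$, and let $0<\epsilon\le1$. Then $K\ge(5J/\sqrt\epsilon)^p$ independent rounds find a vertex of value at most $(1+\epsilon)z^*$ with probability at least $1-\exp(-2)$.*

*Proof.* By concavity, $f$ is positive in the interior of the orthant. We apply Section 3.1 with $\Omega=\mathbb R^p_+$ and the tolerance $\epsilon'=\epsilon f(x^*)\le\epsilon z^*$. Choose $b\in\mathcal B$ with $b\le x^*\le2b$.

Since $f\ge0$, every $c\in T$ satisfies $c(x-x^*)\le f(x^*)+\epsilon'$ for all $x\ge0$. This implies $c\le0$ and

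$$
-cb\le-cx^*\le2f(x^*)\le2f(2b)\le4f(b).
$$

Thus $T\subset\Sigma_b$, and by Lemma 3.2 the set $A$ is a convex body.

The body $S=\epsilon'(A-A)^\circ$ is symmetric and lies in $\epsilon'A^\circ$. Hence $x^*\pm S\subset\Omega$, which gives $x^*+S\subset[0,2x^*]\subset[0,4b]$.

The volumes of $[0,4b]$ and $\Sigma_b$ have product $(16f(b))^p/p!$, and each start draws this $b$ with probability $J^{-p}$. By Lemmas 3.1 and 3.2 and by (5), the two success probabilities have a product of at least

$$
J^{-2p}\left(\frac{\pi\epsilon'}{64f(b)}\right)^p\ge\left(\frac{\epsilon}{25J^2}\right)^p .
$$

We conclude as in the proof of (6). $\square$

## 5 Worst-case results

In every instance constructed below, $f$ is concave and infinitely differentiable on $\mathbb R^p$, there is one linear variable, and the projection of $D$ is exactly $\Delta$. We write $t_+=\max\{t,0\}$.

### 5.1 Hiding the optimal vertex

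Choose a point $x^*$ and a polytope $S$ with $0$ in its interior such that $x^*+S\subset\Delta$. Choose also an affine function $\ell$ with slope $c^*$, and numbers $0<\theta<1$ and $0<\epsilon<\theta\eta$. Let $\varphi_0$ be a maximum of finitely many affine functions such that

$$
\varphi_0(x)\ge\ell(x)+\eta(\|x-x^*\|_S-\theta)_+\quad\text{on }\mathbb R^p,\ \text{ with equality on }x^*+S.\tag{7}
$$

Let $\varphi$ be the convolution of $\varphi_0$ with a smooth, even probability density of small support. Then $\varphi$ is smooth and convex, and inherits the Lipschitz constant of $\varphi_0$. It satisfies $\varphi_0\le\varphi\le\varphi_0+\delta$, where $\delta>0$ can be made as small as we wish.

Let $X$ consist of the vertices of $x^*+S$ and those of $\Delta$. We minimize $y-\varphi(x)$ over

$$
D=\operatorname{conv}\big(\{(x^*,\varphi(x^*)-\epsilon)\}\cup\{(x,\varphi(x))\mid x\in X\}\big).\tag{8}
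$$

We call the first point the *apex*. Its value is $-\epsilon$, and every other vertex has value $0$.

**Lemma 5.1.** *If $\delta$ is sufficiently small, then every start from a point outside $x^*+S$, and every start from a slope outside $c^*+\eta S^\circ$, has error exactly $\epsilon$.*

*Proof.* Let $\eta'=\epsilon+(1-\theta)\eta+\delta$. Take $\delta$ so small that $\eta'<\eta-\delta/(1-\theta)$.

Suppose that the apex is optimal for $\mathrm L(c)$. For each vertex $w$ of $S$, we then have $cw\le\varphi(x^*+w)-\varphi(x^*)+\epsilon\le c^*w+\eta'$. Hence

$$
\max_{w\in S}\,(c-c^*)w\le\eta'.\tag{9}
$$

This fails if $c\notin c^*+\eta S^\circ$.

Next, let $s=\|u-x^*\|_S\ge1$ and $w=(u-x^*)/s\in S$. By convexity and (7),

$$
(s-\theta)\nabla\varphi(u)w\ge\varphi(u)-\varphi(x^*+\theta w)\ge(s-\theta)(c^*w+\eta)-\delta .
$$

So (9) also fails for $c=\nabla\varphi(u)$.

In both cases, the linear program returns a vertex $(x,\varphi(x))$ with $x\in X$. Since $\|x-x^*\|_S\ge1$, the apex is not optimal for $\mathrm L(\nabla\varphi(x))$ either. By convexity, $(x,\varphi(x))$ is best for this program among the remaining points of (8). It is therefore optimal, and `local_search` does not leave it. $\square$

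### 5.2 Multistart algorithms

We call a multistart algorithm *nonadaptive of size $(K_1,K_2)$* if it returns the best result of one start from the origin, at most $K_1$ starts from other points, and at most $K_2$ starts from slopes. The points and slopes may have any joint distribution that depends only on $\Delta$, $f(0)$, $\nabla f(0)$ and the values $f(2v_i)$. Both `simplicial_ms` and `polar_ms` are of this kind.

We need a family of instances on which these data are constant. Let $Z=\Delta\cap(-\Delta)$ and $Z'=\Delta^\circ\cap(-\Delta^\circ)$, so that $|cx|\le1$ for $c\in Z'$ and $x\in\Delta$. Choose $\sigma\in\{0,\pm1\}^{p+1}$ with sum zero and at most one zero entry. Let $\bar x=\sum_i\sigma_iv_i/(p+1)$, and define $\bar c$ by $\bar cv_i=\sigma_i$. Then $\bar x\in Z$, $\bar c\in Z'$ and $\bar c\bar x\ge2/3$.

**Lemma 5.2.** *Let $S$ be a polytope with $0$ in its interior, let $0<\epsilon<\eta$, and suppose*

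$$
x^*\in\tfrac12\bar x+\tfrac1{32}Z,\qquad c^*\in\tfrac14\bar c+\tfrac1{64}Z',\qquad S\subset\tfrac1{32}\Delta,\qquad \eta S^\circ\subset\tfrac1{64}\Delta^\circ.\tag{10}
$$

*Then $0\notin x^*+S$, and there is an instance that satisfies the conclusion of Lemma 5.1 and has $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\varphi(2v_i)=1$ for all $i$. In particular, $\gamma=1$.*

*Proof.* Choose $\theta\in(\epsilon/\eta,1)$ and define

$$
\psi(x)=c^*x-\tfrac1{32}+\eta(\|x-x^*\|_S-\theta)_+,\qquad \ell_i(x)=-a_ix/p-1,
$$

$$
\varphi_0=\max\{0,\psi,\ell_1,\dots,\ell_{p+1}\}.
$$

Since $a_iv_i=-p$ and $a_iv_j=1$ for $j\ne i$, we have $\ell_i\le0$ on $\Delta$, $\ell_i(2v_i)=1$ and $\ell_i(2v_j)<0$.

By (10), we have $x^*\in\frac{17}{32}Z$, $c^*\in\frac{17}{64}Z'$ and

$$
c^*x^*\ge\tfrac1{12}-\tfrac1{128}-\tfrac{17}{2048}>\tfrac1{16}.
$$

Hence $x^*+S\subset\Delta$, and $\psi\ge\frac1{16}-\frac{17}{2048}-\frac1{32}>0$ on $x^*+S$. This proves (7).

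Since $\eta\|\cdot\|_S\le\frac1{64}\|\cdot\|_\Delta$ and $-x^*\in\Delta$, we also have

$$
\psi(0)\le-\tfrac1{32}+\tfrac1{64}<0,\qquad \psi(2v_i)\le\tfrac{17}{32}+\tfrac3{64}<1 .
$$

Thus $0\notin x^*+S$. Moreover, $\varphi_0$ vanishes near $0$ and equals $\ell_i$ near $2v_i$. Convolution with an even density of sufficiently small support preserves these last two properties. $\square$

**Theorem 5.3.** *For all $p,K_1,K_2\ge1$ and every nonadaptive multistart algorithm of size $(K_1,K_2)$, there is an instance on which the expected error is at least $2^{-19}\gamma(K_1K_2)^{-1/p}$.*

*Proof.* Let

$$
r=\tfrac1{64}(4K_1)^{-1/p},\qquad t=\tfrac1{128}(4K_2)^{-1/p},\qquad S=r\Delta,\qquad\eta=rt,
$$

so that $\eta S^\circ=t\Delta^\circ$. Draw $x^*$ and $c^*$ uniformly from the sets in (10). The algorithm samples from the same distribution on all instances of Lemma 5.2.

By Milman and Pajor [11], a convex body $B$ with centroid $0$ satisfies $\operatorname{vol}(B\cap(-B))\ge2^{-p}\operatorname{vol}B$. Therefore, a given point lies in $x^*+S$ with probability at most $(64r)^p=1/(4K_1)$. A given slope lies in $c^*+\eta S^\circ$ with probability at most $(128t)^p=1/(4K_2)$.

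By averaging, there is a pair $(x^*,c^*)$ for which all starts miss these sets with probability at least $1/2$. Apply Lemma 5.2 to this pair with $\epsilon=\eta/2$. The expected error is at least $rt/4\ge2^{-19}(K_1K_2)^{-1/p}$. $\square$

Taking $K_2=1$ shows that `simplicial_ms` has a worst-case expected error of at least $2^{-19}\gamma K^{-1/p}$, whatever fixed distribution its points follow. Taking $K_1=1$ gives the same bound for random objectives.

For `polar_ms` itself, the bound (6) is asymptotically exact, including the constant $\kappa_p$.

**Theorem 5.4.** *Fix $p$ and $s>0$. As $K_1,K_2\to\infty$, the supremum over all instances of*

$$
\Pr\left[E>\frac{2\gamma}{\kappa_p}\Big(\frac{s^2}{4K_1K_2}\Big)^{1/p}\right]
$$

*for* `polar_ms` *tends to $\exp(-s)$.*

*Proof.* By (6), the probability never exceeds $\exp(-s)$.

For the converse, let $\epsilon_0$ be the displayed threshold with $\gamma=1$, and fix $\mu>1$. The volume product is continuous, so there is a polytope $S_0$, with $0$ in its interior, such that

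$$
\operatorname{vol}S_0\operatorname{vol}S_0^\circ\le(\mu\kappa_p)^p\operatorname{vol}\Delta\operatorname{vol}\Delta^\circ .
$$

Let $S$ be the dilate of $S_0$ with $\operatorname{vol}S/\operatorname{vol}(2\Delta)=s/(2K_1)$, and let $\eta=\mu\epsilon_0$. Then

$$
\frac{\operatorname{vol}(\eta S^\circ)}{\operatorname{vol}\Delta^\circ}\le\mu^{2p}\Big(\frac{\kappa_p\epsilon_0}{2}\Big)^p\,\frac{2K_1}{s}=\frac{\mu^{2p}s}{2K_2}.
$$

Both $S$ and $\eta S^\circ$ are dilates of fixed bodies with volumes tending to zero. Hence the inclusions in (10) eventually hold.

Apply Lemma 5.2 with $x^*=\bar x/2$, $c^*=\bar c/4$ and any $\epsilon\in(\epsilon_0,\eta)$. On the resulting instance,

$$
\Pr[E>\epsilon_0]\ge\Big(1-\frac s{2K_1}\Big)^{K_1}\Big(1-\frac{\mu^{2p}s}{2K_2}\Big)^{K_2}\longrightarrow\exp\Big(-\frac{1+\mu^{2p}}2\,s\Big).
$$

Now let $\mu\to1$. $\square$

When $p\ge2$, the two random samples cannot be replaced by the cubic grid $h\mathbb Z^p$. To see this, let $S$ be the box with half-sides $(h/4,\omega,\dots,\omega)$, where $\omega$ is a small constant, and let $\eta=\omega h/4$. Then $\eta S^\circ$ is the cross-polytope with semiaxes $(\omega,h/4,\dots,h/4)$. For small $h$, we can satisfy (10) with $x_1^*,c_2^*\in h(\mathbb Z+\frac12)$. All grid points and grid slopes then miss the two sets, and the error is of order $h$. Random samples of the same density give order $h^2$.

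### 5.3 The branch-and-bound algorithm

The algorithm `simplicial_bb` is adaptive, so Theorem 5.3 does not apply to it. We assume $p\ge2$, and that ties in the choice of the edge and of its orientation are broken without reference to $f$ or $D$. All simplices it can generate then belong to one infinite binary tree $\mathcal T$.

Let $R$ be the Euclidean diameter of $\Delta$, and let $N(t)$ be the number of simplices in $\mathcal T$ of diameter at least $t$. In this subsection, constants are positive and depend only on $\Delta$ and $\alpha$. The first lemma quantifies the usual proof that bisection is exhaustive [6].

**Lemma 5.5.** *Let $\beta=\sqrt{1-\alpha(1-\alpha)}$ and $m=p(p+1)/2$. For $0<t\le R$, the number $N(t)$ is finite, and*

$$
N(\beta t)\le2^{m+1}N(t),\qquad N(t)\ge\frac{\operatorname{vol}\Delta}{2t^p}.
$$

*Proof.* Suppose a longest edge $[v',v'']$ is divided at $v=(1-\alpha)v'+\alpha v''$. Every vertex $w$ of that simplex satisfies

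$$
|v-w|^2=(1-\alpha)|v'-w|^2+\alpha|v''-w|^2-\alpha(1-\alpha)|v'-v''|^2\le\beta^2|v'-v''|^2 .
$$

Below a simplex of diameter $h$, therefore, no new edge is longer than $\beta h$. Each bisection removes one of the longer edges as long as any remains. So the diameter is at most $\beta h$ after $m$ levels, and $N(t)$ is finite.

The simplices counted by $N(t)$ form a rooted subtree, which has $N(t)+1\le2N(t)$ children outside it. Each such child, with its descendants, contributes fewer than $2^m$ simplices to $N(\beta t)$. This gives the first inequality. These children cover $\Delta$ and have volume at most $t^p$ each, which gives the second. $\square$

Define the *sag* of a convex function $\psi$ on a segment $[x',x'']$ as

$$
\tfrac12\psi(x')+\tfrac12\psi(x'')-\psi\big(\tfrac12(x'+x'')\big).
$$

It is nonnegative, additive in $\psi$, and zero for affine functions. Fix a Euclidean ball $U$ centered at $0$ with $2U\subset\Delta$.

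**Lemma 5.6.** *There are constants $\xi$ and $C_1$ with the following property. Let $x^*$ be uniform in a subset of $U$ having at least half of its volume, and let $g$ be independent and uniform in the Euclidean unit ball. On any given segment of length $t$ in $\Delta$, the function $x\mapsto|g(x-x^*)|$ has sag at least $\xi t$ with probability at least $C_1t$.*

*Proof.* Choose $\tau\in(0,R)$ so that the points within distance $\tau$ of any line fill at most a quarter of $U$. Let $\xi=\tau/(32R)$. With probability at least $1/2$, the point $x^*$ has distance at least $\tau$ from the line through the segment. Fix such an $x^*$.

Choose orthonormal coordinates whose first axis is parallel to the segment, and in which the midpoint minus $x^*$ is $(s_1,s_2,0,\dots,0)$, with $|s_1|\le R$ and $\tau\le s_2\le R$. Consider the conditions

$$
4\xi\le g_1\le8\xi,\qquad|s_1g_1+s_2g_2|\le\xi t,\qquad g_3^2+\dots+g_p^2\le\tfrac14 .
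$$

They imply $|g_1|\le1/4$ and $|g_2|\le9/32$. Hence they define a subset of the unit ball, whose volume is at least a constant times $t$. For such $g$, put $b=|s_1g_1+s_2g_2|$. The sag is $\max\{b,g_1t/2\}-b\ge\xi t$. $\square$

**Theorem 5.7.** *Let $p\ge2$, and fix $\Delta$, $\alpha$ and a tie-breaking rule for bisection that is independent of $f$ and $D$. There is a constant $C$ such that, for every $K\ge1$, the output of* `simplicial_bb` *after $K$ iterations has error at least $C\gamma K^{-1/(p-1)}$ on some instance.*

*Proof.* We give $f$ a crease that keeps the algorithm busy with large simplices, and hide the apex between their centroids.

*Choice of the instance.* By Lemma 5.5, $tN(t)\to\infty$ as $t\to0$. Let $t$ be the first term of $R,\beta R,\beta^2R,\dots$ with $C_1tN(t)>K$, and write $N=N(t)$. The two inequalities of Lemma 5.5 give

$$
N^{1-1/p}\le C_2\,tN\le C_3K.\tag{11}
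$$

Let $\Lambda=\sqrt p+1$. Let $W$ consist of the origin and the centroids of the children of all simplices of diameter at least $\xi t/(4\Lambda)$. By Lemma 5.5, $|W|\le C_4N$.

Put $r=C_5N^{-1/p}$, with $C_5$ so small that

- $r\le\xi t/10$, which is possible by the second inequality of Lemma 5.5;
- $r$ is at most the radius of $U$;
- the closed balls of radius $r$ about the points of $W$ cover at most half of $U$.

Draw $x^*$ uniformly from the uncovered part of $U$, and draw $g$ as in Lemma 5.6. Let $\mathcal A$ be the set of simplices in $\mathcal T$ containing a segment on which $|g(x-x^*)|$ has sag at least $\xi t$. Each of the $N$ simplices of diameter at least $t$ contains a segment of length $t$. Hence the expected size of $\mathcal A$ is at least $C_1tN>K$. Fix $x^*$ and $g$ with $|\mathcal A|>K$.

Let $\nu(x)=\|x\|_1+|gx|$. We use the construction of Section 5.1 with

$$
S=\{x\mid\nu(x)\le r\},\qquad\varphi_0(x)=(\nu(x-x^*)-r/2)_+,
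$$

and with $\ell=0$, $\eta=r$, $\theta=1/2$, $\epsilon=r/4$ and a sufficiently small $\delta\le r/2$. Since $S$ lies in the Euclidean ball of radius $r$, the set $x^*+S$ lies in $\Delta$ and misses $W$. The function $\varphi$ is $\Lambda$-Lipschitz and differs from $\nu(x-x^*)$ by at most $r/2$ on $\mathbb R^p$.

*The run of the algorithm.* By convexity of $\varphi$ and homogeneity of $\nu$, every $u$ satisfies

$$
e(x^*,u)\le\varphi(x^*)-2\varphi(u)+\varphi(2u-x^*)\le2r .
$$

The first term of (2) therefore lies between $-r/4$ and $2r$.

The maximum in (2) is at most $2\Lambda\operatorname{diam}\Delta'$. Since $e\ge0$, it is at least the sag of $\varphi$ on any segment in $\Delta'$. For $\Delta'\in\mathcal A$, it is thus at least $\xi t-r$. Consequently,

$$
w_R(\Delta')\ge-2r-2\Lambda\operatorname{diam}\Delta'\quad(\Delta'\in\mathcal T),\qquad
w_R(\Delta')\le3r-\xi t\quad(\Delta'\in\mathcal A).
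$$

The set $\mathcal A$ contains the ancestors of its members and has more than $K$ members. So the list contains a member of $\mathcal A$ in each of the first $K$ iterations. The selected simplex has the least $w_R$, and therefore has diameter at least

$$
\frac{\xi t-5r}{2\Lambda}\ge\frac{\xi t}{4\Lambda}.
$$

It follows that every start is made from a point of $W$. By Lemma 5.1, the output has error $r/4$. By (11), this is at least a constant times $K^{-1/(p-1)}$. Since $\gamma\le4\Lambda R$, the theorem follows. $\square$

For $p\ge3$ we have $2/p>1/(p-1)$. Hence, for a fixed $\Delta$ and the same sufficiently large number of linear programs, `polar_ms` with $K_1=K_2$ has a smaller worst-case expected error than `simplicial_bb`, in units of $\gamma$.

## 6 Conclusion

The points from which one linear program reaches a nearly optimal vertex contain a scaled polar of the $\epsilon$-subdifferential at the optimum, and all slopes in that subdifferential reach such a vertex too. Sampling both a simplex and its polar therefore doubles the exponent in the worst-case error of `simplicial_ms`, without changing the constraints of any linear program.

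Our comparisons concern worst cases. The instances of Section 5 depend on the number of starts and have sharply curved objective functions, so they do not conflict with the results of [8] on quadratic problems. We have made no numerical experiments. We have also proved only a lower bound for `simplicial_bb`. A matching upper bound would seem to require control of the shapes produced by longest-edge bisection, and we leave it open.
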